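# Exact approaches to row layout problems: a dichotomy under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract** In the multi-row facility layout problem (MRFLP), $n$ departments of given lengths are placed in $m$ rows without overlap so as to minimize a weighted sum of horizontal distances. A successful exact approach runs through the row assignments and solves a restricted problem for each of them. We show that, under the Exponential Time Hypothesis (ETH), no exact algorithm can avoid a comparable growth. For every sufficiently large fixed $m$, the MRFLP requires time $m^{\Omega(n)}$, and this is tight up to the constant in the exponent. If $m$ is part of the input, it requires time $n^{\Omega(n)}$, even for polynomially bounded data. The same bounds hold for the space-free problem, and also for the problem with spaces in which the row assignment is given. More generally, we classify the sixteen variants obtained by allowing or forbidding unequal lengths, spaces, a free row assignment and inter-row distances. Eight of them are solvable in time $3^n$, up to a polynomial factor, for any number of rows. Under ETH the other eight obey the lower bounds above.

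**Keywords** Facility layout · Multi-row layout problem · Exact solution methods · Exponential Time Hypothesis

**Mathematics Subject Classification** 90C27 · 90C60 · 68Q17

## 1 Introduction

This paper is concerned with the time needed to solve row layout problems to optimality. We first describe the problems and the known approaches to them.

**The multi-row facility layout problem** We are given departments $[n]:=\{1,\dots,n\}$ with positive integer lengths $\ell_i$, non-negative integer connectivities $w_{ij}$, and $m$ rows. A *layout* gives each department a row $r_i\in[m]$ and a center $p_i\in\mathbb R$ such that $|p_i-p_j|\ge\frac12(\ell_i+\ell_j)$ whenever $i\ne j$ and $r_i=r_j$. The MRFLP asks for a layout minimizing

$$\sum_{i<j}w_{ij}\,d(i,j),\qquad d(i,j):=|p_i-p_j|.$$

For $m=1$, dynamic programming over subsets solves the problem in time $O^*(2^n)$ [17]. Here and below, $O^*$ hides factors polynomial in the input length. For more rows there are mixed-integer models [2,9,18], semidefinite relaxations [13] and combinatorial bounds [11]; see [6] for a survey.

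Fischer, Fischer and Hungerländer [12] enumerate the row assignments and solve the problem with fixed rows, the FR-MRFLP, for each of them. In this way they solve instances with 16 departments in two rows and with 13 departments in five rows. Their scheme is motivated by the hope that fixing the rows makes the problem easier. Among their directions for future work are the early exclusion of further assignments and a single model that contains the assignment decisions. This raises two questions. Can the factor of roughly $m^n$ be removed from the running time? And how much easier is the problem with fixed rows?

**Further row layout problems** Many of the problems in the literature differ only in which of the following features they have.

- **(L)** The lengths may differ. Otherwise they all equal one given integer $\ell$.
- **(S)** Spaces are allowed. Otherwise every row starts at $0$ and is filled without spaces.
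- **(A)** The row assignment has to be chosen. Otherwise it is part of the input.
- **(I)** Inter-row distances count, i.e., $d(i,j)=|p_i-p_j|+|r_i-r_j|$. Otherwise $d(i,j)=|p_i-p_j|$.

A *variant* is a subset of $\{\mathrm{L,S,A,I}\}$. The MRFLP is $\{\mathrm{L,S,A}\}$ and the FR-MRFLP is $\{\mathrm{L,S}\}$. The space-free problem SF-MRFLP [1,12] is $\{\mathrm{L,A}\}$, the parallel row ordering problem kPROP [3,12] is $\{\mathrm L\}$, and the equidistant problem MREFLP [5] is $\{\mathrm{S,A}\}$. We call a variant *coupled* if it contains one of the pairs $\{\mathrm{L,A}\}$, $\{\mathrm{L,S}\}$ and $\{\mathrm{A,I}\}$.

**Lower bounds for exact algorithms** ETH [14] states that, for some $c>0$, no deterministic algorithm decides 3-SAT with $k$ variables in time $O^*(2^{ck})$. Under ETH, running times $2^{o(n\log n)}$ have been excluded for ordering constraints of arity four [16], for channel assignment [19], and for graph homomorphism and subgraph isomorphism [10].

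The work of Cygan et al. [10] is the closest to ours. It also covers the general quadratic assignment problem, where an arbitrary graph can be stored in the distance matrix. In the MRFLP all distances are measured along a line, so this freedom is not available. We are not aware of an earlier superexponential lower bound on the running time for the MRFLP, the SF-MRFLP or the FR-MRFLP.

**Illustration** Two observations indicate where the difficulty comes from. First, let four departments of lengths $11,12,8,9$ fill two rows of length $20$. Then $11$ shares a row with $9$, and $12$ with $8$. So lengths can force a decision taken in one part of a layout to be repeated in another part. Second, for $a\le a'$ and $b\le b'$ we have

$$|a-b'|+|a'-b|-|a-b|-|a'-b'|=2\cdot\operatorname{length}\big([a,a']\cap[b,b']\big).\tag{1}$$

So distances can detect whether two pairs of departments lie at the same place. This allows one part of a layout to check a graph coloring. A single coloring can be found in time $O^*(2^n)$ [7], but we will see that two linked colorings are much harder.

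**Contributions and outline** Our main result is Theorem 11, which is summarized in Table 1.

**Table 1** Running times up to polynomial factors. The lower bounds assume ETH, and those for fixed $m$ assume $m\ge m_0$ for a constant $m_0$

| Variants | Upper bound ($m\ge2$) | Lower bound, $m$ fixed | Lower bound, $m$ in the input |
|---|---|---|---|
| 8 uncoupled, including kPROP and MREFLP | $3^n$ | – | – |
| 8 coupled, including MRFLP, SF-MRFLP and FR-MRFLP | $m^{O(n)}$ | $m^{\Omega(n)}$ | $n^{\Omega(n)}$ |

Under ETH and for large $m$, this answers both questions in the worst case. Enumerating the row assignments, with dynamic programming for the subproblems, is optimal for the MRFLP and the SF-MRFLP up to the constant in the exponent. In particular, no formulation, cutting plane method or pruning rule leads to a running time $O^*(C^n)$ with $C$ independent of $m$. Fixing the rows reduces the space-free problem to time $O^*(2^n)$. If spaces are allowed, however, a single subproblem already needs time $m^{\Omega(n)}$.

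Section 2 contains the upper bounds, which extend the classical dynamic program. The lower bounds are our main contribution. In Sect. 3 we prove a lower bound for a coloring problem. We reduce this problem to the MRFLP, the SF-MRFLP and the FR-MRFLP in Sect. 4, and to the variants with free row assignment and inter-row distances in Sect. 5. Section 6 combines the results, and Sect. 7 lists open questions.

## 2 Dynamic programming for row layout problems

For $J\subseteq[n]$ let $\operatorname{cut}(J)$ be the total connectivity between $J$ and its complement. If $p_{i_1}\le\dots\le p_{i_n}$, then

$$\sum_{i<j}w_{ij}|p_i-p_j|=\sum_{k=1}^{n-1}\operatorname{cut}(\{i_1,\dots,i_k\})\,(p_{i_{k+1}}-p_{i_k}).\tag{2}$$

Once the rows are fixed, inter-row distances only add a constant. We also need a standard rounding argument; for equal lengths the statement appears in [5].

**Lemma 1** *Let spaces be allowed, and let all numbers $\frac12(\ell_i+\ell_j)$ be integer multiples of $\gamma>0$. Then some optimal layout has all its centers in $\gamma\mathbb Z$.*

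*Proof* In an optimal layout replace each $p_i$ by $\gamma\lfloor p_i/\gamma+z\rfloor$, with a common $z$ drawn uniformly from $[0,1)$. This preserves feasibility, and it preserves every distance in expectation. □

**Lemma 2** *The kPROP can be solved in time $O^*(2^n)$, and every uncoupled variant in time $O^*(3^n)$.*

*Proof* For the kPROP we use nodes $(J,i)$ with $i\in J\subseteq[n]$. Let $p(J,i)$ be the total length of the departments of $J$ in row $r_i$, minus $\ell_i/2$. For $j\notin J$ with $p(J\cup\{j\},j)\ge p(J,i)$ we add an arc from $(J,i)$ to $(J\cup\{j\},j)$. Its cost is $\operatorname{cut}(J)$ times the difference of these two positions. By (2), a shortest path from a node with $|J|=1$ to a node with $J=[n]$ describes an optimal layout. This settles the subsets of $\{\mathrm{L,I}\}$.

The other uncoupled variants are $\{\mathrm S\}$, $\{\mathrm{S,I}\}$, $\{\mathrm A\}$ and $\{\mathrm{S,A}\}$. By Lemma 1 or by definition, we may consider layouts that consist of consecutive non-empty columns at distance $\ell$. Without (A), a column may contain at most one department of each row. With (A), it may contain any set of at most $m$ departments, and for $\{\mathrm A\}$ the column sizes must be non-increasing. By (2) we can append one column at a time, remembering the set of placed departments and the size of the last column. There are $O^*(3^n)$ transitions. □

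**Lemma 3** *For $m\ge2$, every variant can be solved in time $O^*(m^{O(n)})$.*

*Proof* We enumerate the row assignments. By Lemma 2 it remains to treat the FR-MRFLP.

Call a pair $\{i,j\}$ *tight* if $|p_i-p_j|\in\{0,\frac12(\ell_i+\ell_j)\}$. Some optimal layout has a connected graph of tight pairs. Indeed, a component can be shifted in both directions, and the objective is linear until a new pair becomes tight. By optimality its slope is zero, so components can be merged. We fix such a layout.

A *pattern* is a set $Q$ of at most $m+1$ departments together with positions, up to translation. We list $m^{O(n)}$ patterns that include all restrictions of the fixed layout. A minimal tree of tight pairs containing $Q$ has at most $m-1$ vertices of degree at least three. Adding them to $Q$ gives a set $Q'$ with $|Q'|\le2m$, which splits the tree into fewer than $2m$ paths. The positions of the two ends of a path differ by a sum of terms $\eta_i\ell_i/2$ over its vertices, with $\eta_i\in\{-2,\dots,2\}$. So the pattern is determined by

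- the sets $Q\subseteq Q'$, a tree on $Q'$, and two end coefficients for each of its edges;
- for each other department, the path containing it, if any, and its coefficient.

These are at most $3^n(2m)^n25^n(10m)^n$ choices.

Now we use nodes $(J,i,\pi)$. Here $\pi$ is a listed pattern on a set $Q\subseteq J$ that contains $i$ and exactly one department from each row meeting $J$. For $j\notin J$, let $h$ be the department of $Q$ in row $r_j$, if there is one. Consider a listed pattern on $Q\cup\{j\}$ that extends $\pi$ and satisfies $p_j\ge p_i$ and, if $h$ exists, $p_j-p_h\ge\frac12(\ell_h+\ell_j)$. It gives an arc of cost $\operatorname{cut}(J)(p_j-p_i)$ to $(J\cup\{j\},j,\pi')$, where $\pi'$ arises by deleting $h$.

By (2), every path from $|J|=1$ to $J=[n]$ describes a feasible layout of the same cost. The fixed optimal layout is among them. □

## 3 A lower bound for orthogonal colorings

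An instance of the *orthogonal coloring problem* (OCP) consists of integers $g,t$ and two graphs $G_1,G_2$ on a common vertex set $V$ of size $\nu:=g^2t$. A solution consists of proper colorings $\chi:V\to[g]$ of $G_1$ and $\psi:V\to[g]$ of $G_2$ such that each *cell* $(a,b)\in[g]^2$ equals $(\chi(v),\psi(v))$ for exactly $t$ vertices. For $G_1=G_2$ and $t=1$, these are orthogonal colorings in the sense of [8].

We call a CNF formula *sparse* if every clause has one to three literals and every variable occurs one to three times. Its *size* $N$ is the total number of occurrences. The sparsification lemma [15] and the usual splitting of variables [20] give the following consequence of ETH:

$$\text{for some }\varepsilon>0,\text{ satisfiability of sparse formulas cannot be decided in time }O^*(2^{\varepsilon N}).\tag{3}$$

We encode such a formula with $O(N/\log g)$ vertices. Grouping variables along a balanced coloring, and guessing how often each value is used, are ideas from [10]. The additional difficulty is that an edge can only say that two colors differ. We therefore arrange that two interacting vertices have a single admissible color in common. The rearrangement inequality then ties the two colorings together.

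**Lemma 4** *Let $s\in\mathbb N$, $s\ge1$, and $g=64^s$. Let a sparse formula of size $N\ge g^6$ and an integer $t$ with $g^2t\ge13N/s$ be given. One can construct at most $2^{52N/s}$ OCP instances with parameters $g,t$, each in time polynomial in $N$ and $t$, such that the formula is satisfiable if and only if one of them has a solution.*

*Proof* We give every occurrence its own *bit*. A variable requires that its bits agree, and a clause requires that its bits satisfy it.

*Groups.* Color the variables with $g$ colors as evenly as possible. Classify the clauses by the sequence of colors of their variables, which gives at most $2g^3$ classes. Color each class with $g$ colors as evenly as possible. A bit belongs to the cell $(a,b)$ if its variable has color $a$ and its clause has color $b$. Each cell receives at most

$$3\lceil N/g\rceil/g+6g^3\le4N/g^2$$

bits. Each color is used by at most $2N/g$ variables and at most $2N/g$ clauses.

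Put $h:=\lceil4N/(sg^2)\rceil$, so that

$$3h+1\le12N/(sg^2)+4\le13N/(sg^2)\le t.\tag{4}$$

We form three kinds of possibly empty groups, each with at most $s$ members.

- The bits of each cell are split into $h$ *bit groups*, which belong to that cell.
- The variables of color $a$ are split into $gh$ *variable groups*, $h$ for each cell $(a,\cdot)$.
- The clauses of color $b$ are split into $gh$ *clause groups*, $h$ for each cell $(\cdot,b)$.

We arrange the groups in $3h$ *layers*. A layer consists of groups of one kind, one for each cell.

A *state* of a group is an assignment of its at most $3s$ bits that meets the requirements of its variables or clauses. For a bit group every assignment is a state. Each group has between $1$ and $B:=8^s$ states, and we fix a map from the set $[B]$ of *labels* onto them. The formula is satisfiable if and only if the groups have a *consistent* labeling, i.e., one in which each bit gets the same value in its three groups.

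*Teams.* Note that $g=B^2$. Divide $[g]$ into $B$ *blocks* of $B$ consecutive numbers. We partition each layer into teams.

- In a variable layer, a team consists of the cells $(a,b)$ with $b$ fixed and $a$ running through a block.
- In a clause layer, $a$ is fixed and $b$ runs through a block.
- In a bit layer, a team is a maximal sequence $(a,b),(a+B,b+B),(a+2B,b+2B),\dots$

A team has at most $B$ groups, and a layer has at most $2Bg$ teams. We write $X_\tau$ and $Y_\tau$ for the sets of first and second coordinates of a team $\tau$.

There are at most $4^B$ possible multisets of labels of a team. We build one instance for each choice of these multisets. By (4), their number is at most $4^{B\cdot2Bg\cdot3h}=2^{12g^2h}\le2^{52N/s}$.

*The graphs.* For each team $\tau$ we create $|\tau|$ vertices, which carry the chosen labels. They form a clique in $G_1$ unless $\tau$ is a clause team, and a clique in $G_2$ unless $\tau$ is a variable team.

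Let $\tau$ be a bit team and $\tau'$ a variable team with $X_\tau\cap X_{\tau'}\ne\emptyset$. As $X_\tau$ meets every block at most once, the intersection is a single color $a$. Each of the two teams has exactly one group with first coordinate $a$. We join a vertex of $\tau$ and a vertex of $\tau'$ in $G_1$ if their labels, read as states of these two groups, disagree on a common bit. In the same way, using second coordinates, we join vertices of bit teams and clause teams in $G_2$. We call all these edges *conflict edges*.

For each cell we add $t-3h\ge1$ further vertices, each regarded as a team consisting of that cell. For $c\in[g]$ let $z_c$ be one such vertex for the cell $(c,c)$. Finally, we join each vertex of each team $\tau$ to $z_c$ in $G_1$ if $c\notin X_\tau$, and in $G_2$ if $c\notin Y_\tau$.

*Correctness.* Given a consistent labeling, we choose its multisets and match the vertices of each team to groups with the same labels. Each vertex takes the cell of its group, and the added vertices take their own cells. Every cell is then used $t$ times. The ends of a conflict edge can only get the same color if they are matched to the two groups that define the edge, and consistency excludes this. All other edges are properly colored by construction.

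Conversely, let $\chi,\psi$ solve one of the instances. The vertices $z_c$ form a clique in both graphs, so after renaming colors we have $\chi(z_c)=\psi(z_c)=c$. Then the vertices of a team $\tau$ have $\chi$-values in $X_\tau$ and $\psi$-values in $Y_\tau$. By the cliques, these values are rearrangements of the first and of the second coordinates of the cells of $\tau$. Along a team, either one coordinate is constant or both are strictly increasing. Hence the rearrangement inequality gives

$$\sum_{v\text{ vertex of }\tau}\chi(v)\psi(v)\le\sum_{(a,b)\text{ cell of }\tau}ab,$$

with equality only if the vertices of $\tau$ take exactly the cells of $\tau$. Summed over all teams, both sides equal $t\sum_{a,b}ab$. So equality holds for every team.

We give each group the label of the vertex of its team that takes its cell. The bit group and the variable group of a bit have the same first coordinate. Their vertices are therefore not adjacent in $G_1$, and so their labels agree on the bit. The same argument in $G_2$ applies to the clause group. Thus the labeling is consistent. □

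## 4 Reductions to problems with horizontal distances

In this section and the next we fix an OCP instance with $V=[\nu]$ and $g\ge64$.

### 4.1 Penalties, tracks and keys

A *penalty* is a function $F=\sum_{i<j}c_{ij}d(i,j)-c_0$ with non-negative integers $c_{ij}$ and $c_0$. Using the $c_{ij}$ as connectivities, an exact layout algorithm decides whether $F\le0$ can be attained. Several penalties can be merged into one.

**Lemma 5** *Consider a set of layouts with integer distances and penalties $F_1,\dots,F_k$. Assume that on this set, for each $j<k$, the equations $F_1=\dots=F_{j-1}=0$ imply $F_j\ge0$. Let $M$ be one plus the sum of the $k$ constants $c_0$. Then on this set the penalty $F:=\sum_jM^{k-j}F_j$ satisfies $F\le0$ if and only if $F_1=\dots=F_{k-1}=0$ and $F_k\le0$.*

*Proof* If $F_j$ with $j<k$ is the first non-zero penalty, it contributes at least $M^{k-j}$. The later ones together contribute at least $-M^{k-j-1}(M-1)$, so $F>0$. Otherwise $F=F_k$. □

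We call $F$ the *combination* of $F_1,\dots,F_k$.

Choose $\kappa\in\{1,t\}$ and let $\Omega:=[\nu/\kappa]$ be a set of *tracks*. We assign $t/\kappa$ tracks to each cell. A *distribution* is a map $\varphi:V\to\Omega$ with $\kappa$ vertices on every track. It is *proper* if the cells of the tracks give proper colorings of $G_1$ and $G_2$. The OCP instance has a solution if and only if a proper distribution exists.

A track $\omega$ with cell $(a,b)$ has the increasing sequence of *stations*

$$(\sigma_0(\omega),\dots,\sigma_5(\omega)):=(0,\ 2a-1,\ 2a,\ 2g+2b-1,\ 2g+2b,\ 4g+1).$$

Each vertex $v$ is represented by four departments $v^1,\dots,v^4$, called its *copies*.

**Lemma 6** *For each positive integer $K$ one can compute a penalty $C_K$ with the following property. If $\varphi$ is a distribution and every copy $v^f$ has its center in $K\sigma_f(\varphi(v))+[0,K/(8\nu^2)]$, then $C_K\le0$ if and only if $\varphi$ is proper.*

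*Proof* Start with $c_{ij}=1$ for all pairs of copies. For each edge $uv$ of $G_1$, raise the coefficients of $\{u^1,v^2\}$ and $\{u^2,v^1\}$ to $2$, and lower those of $\{u^1,v^1\}$ and $\{u^2,v^2\}$ to $0$. Do the same for $G_2$ with the copies $3$ and $4$.

Suppose first that each $v^f$ lies exactly at $K\sigma_f(\varphi(v))$. The multiset of these positions does not depend on $\varphi$, so the sum of all their distances is a constant $Kc^*$. By (1), $\sum c_{ij}d(i,j)$ equals $Kc^*$ plus $2K$ for each monochromatic edge.

The actual distances differ from these by at most $K/(8\nu^2)$ each, and $\sum c_{ij}=\binom{4\nu}2<8\nu^2$. So the weighted sum changes by less than $K$, and we can take $C_K:=\sum c_{ij}d(i,j)-K(c^*+1)$. □

We will use lengths to keep the copies of a vertex on one track. For this we give $v$ the *key* $\theta_v:=\nu^2+v$ if $\kappa=1$, and $\theta_v:=2^v$ otherwise. In both cases,

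$$\text{subsets of }V\text{ with equal key sums have equal size, and coincide if this size is }\kappa.\tag{5}$$

A track $\omega$ gets the key $\nu^2+\omega$. So (5) also holds for sets of tracks, with $1$ in place of $\kappa$.

### 4.2 The MRFLP and the SF-MRFLP

Here each track becomes a row. Let $m\ge|\Omega|$, $K:=64\nu^3$ and $T:=K(4g+1)+8\kappa$. The set $\mathcal D$ of *inner departments* is given in Table 2. Their nominal lengths add up to $mT$. We add *end departments* $\alpha_1,\dots,\alpha_m$ and $\beta_1,\dots,\beta_m$ of nominal length $H:=2|\mathcal D|T$.

**Table 2** The inner departments

| Department | Rank $\rho_i$ | Nominal length $\lambda_i$ | Key |
|---|---|---|---|
| copy $v^f$, $v\in V$, $1\le f\le4$ | $2f$ | $2$ | $\theta_v$ |
| spacer $\omega^f$, $\omega\in\Omega$, $0\le f\le4$ | $2f+1$ | $K(\sigma_{f+1}(\omega)-\sigma_f(\omega))$ | $\nu^2+\omega$ |
| $m-\nu/\kappa$ fillers | $0$ | $T$ | $0$ |

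Let $\Theta$ be twice the sum of the keys of all inner departments. Put

$$\mu_\rho:=\Theta^\rho\quad(1\le\rho\le7),\qquad\mu_8:=-(\mu_2+\mu_4+\mu_6),\qquad\mu_9:=-(\mu_1+\mu_3+\mu_5+\mu_7).$$

A copy or spacer $i$ has the *offset* $e_i$, defined as $\mu_{\rho_i}$ times its key. All other offsets are zero. The offsets are even and add up to zero. Let $E:=\sum_i|e_i|$. The true lengths are

$$\ell_i:=U\lambda_i+e_i,$$

with an even integer $U>E$ that is chosen below.

We call an assignment of the inner departments to the rows *packed* if, in every row, the nominal lengths add up to $T$ and the offsets add up to $0$. As $U>E$, this is equivalent to every row having true length $UT$.

**Lemma 7** *An assignment is packed if and only if each filler is alone in its row and, for some distribution $\varphi$, every other row consists of the five spacers of a track $\omega$ and all copies of the vertices in $\varphi^{-1}(\omega)$.*

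*Proof* Such an assignment is clearly packed. In a packed assignment the fillers are alone, so $|\Omega|$ rows remain. In one of these rows let $S_\rho$ be the key sum of the departments of rank $\rho$. Then

$$\sum_{\rho\in\{1,3,5,7\}}(S_\rho-S_9)\Theta^\rho+\sum_{\rho\in\{2,4,6\}}(S_\rho-S_8)\Theta^\rho=0.$$

All coefficients are integers of absolute value less than $\Theta$, so they vanish.

Since $T>8\nu$, the row contains a spacer, and hence a spacer of each odd rank. This holds for all $|\Omega|$ rows, so each of them has exactly one spacer of each odd rank. These five spacers have equal keys and thus belong to one track. The remaining nominal length is filled by $4\kappa$ copies. By (5) there are $\kappa$ of each even rank, and they belong to the same $\kappa$ vertices. □

**Theorem 8** *For $m\ge\nu/\kappa$ one can construct, in time polynomial in $\nu$ and $m$, at most $4\nu+7m$ departments and a penalty $F$ such that the following are equivalent: the OCP instance has a solution; some space-free layout in $m$ rows has $F\le0$; some layout in $m$ rows has $F\le0$.*

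*Proof* A packed assignment, together with an order in each row, defines a *packed layout*. In it, each row consists of some $\alpha_r$ ending at $0$, its inner departments, and some $\beta_{r'}$, without spaces. We denote the centers by $p$. If the nominal lengths are used instead, we obtain integer centers $\bar p$, and $|p_i-U\bar p_i|\le E$.

We first work with the nominal layouts, which do not depend on $U$. Consider $\sum_{i\in\mathcal D}\rho_i\lambda_i\,d(i,\beta_1)$. If $i$ is the left neighbor of $j$ and $\rho_i>\rho_j$, exchanging them lowers this sum by $(\rho_i-\rho_j)\lambda_i\lambda_j$. By Lemma 7, the sum has the same value for all nominal layouts whose rows are sorted by rank. Subtracting this value gives a penalty $P\ge0$ that vanishes exactly on the sorted layouts.

In a sorted layout, $v^f$ has its center in $K\sigma_f(\varphi(v))+[0,8\kappa]$, and $8\kappa\le K/(8\nu^2)$. Let $G=\sum c'_{ij}d(i,j)-c'_0$ be the combination of $P$ and $C_K$. By Lemmas 5 and 6, $G(\bar p)\le0$ if and only if the rows are sorted and $\varphi$ is proper.

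Now we set $U:=6E\sum c'_{ij}$ and define

$$\begin{aligned}
F_1&:=\sum_{r=2}^m\big(d(\alpha_1,\alpha_r)+d(\beta_1,\beta_r)\big),\\
F_2&:=\sum_{i\in\mathcal D}\big(d(\alpha_1,i)+d(i,\beta_1)\big)-|\mathcal D|\,U(H+T),\\
F_3&:=\sum c'_{ij}d(i,j)-Uc'_0-U/2.
\end{aligned}$$

Let $F$ be their combination. All lengths are even, so by Lemma 1 it suffices to consider layouts with integer centers.

Clearly $F_1\ge0$. If $F_1=0$, the $\alpha_r$ have a common center, and so do the $\beta_r$. Hence each row contains one of each, and $\Delta:=d(\alpha_1,\beta_1)\ge UH$. Each summand of $F_2$ is at least $\Delta$. It is at least $\Delta+UH$ if $i$ does not lie between the end departments of its row, and in that case $F_2\ge UH-|\mathcal D|UT>0$.

Otherwise all inner departments, of total length $mUT$, lie between the end departments. Then $F_2=|\mathcal D|(\Delta-U(H+T))\ge0$. Equality holds exactly for the packed layouts, up to translation and reflection.

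On a packed layout, $F_3(p)$ differs from $UG(\bar p)-U/2$ by at most $2E\sum c'_{ij}=U/3$. As $G(\bar p)$ is an integer, $F_3(p)\le0$ if and only if $G(\bar p)\le0$. By Lemma 5, $F\le0$ is attainable if and only if a proper distribution exists. It is then attained by a packed layout, which is space-free after a translation.

The number of departments is $4\nu+5|\Omega|+(m-|\Omega|)+2m\le4\nu+7m$. □

### 4.3 The MRFLP with fixed row assignment

Now the copies cannot choose a row. Instead we put all copies $v^f$ into row $f$ and let them choose among windows in this row, one for each track. The occupied lengths of the four windows of a track are then forced to agree.

For this we use *rods*. A rod of integer length $\gamma\ge2$ between departments $i$ and $j$ consists of a new row containing two new departments $i',j'$ of lengths $2$ and $2\gamma-2$, and of the penalty

$$d(i,i')+d(i',j')+d(j',j)-\gamma.$$

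This penalty is non-negative in every layout. It can be made zero by placing $i'$ and $j'$ if and only if $d(i,j)=\gamma$.

Let $\Lambda:=\sum_v\theta_v$, $U:=20\Lambda$, $K:=24\nu^3U$ and $R:=K(4g+1)$. For $f\in[4]$ and $\omega\in\Omega$ we define the *window*

$$W_{f\omega}:=[\xi_{f\omega},\ \xi_{f\omega}+(\kappa+1)U+2\Lambda],\qquad\xi_{f\omega}:=K\sigma_f(\omega)+(\omega-1)(\kappa+2)U.$$

Since $|\Omega|(\kappa+2)\le3\nu$, we have

$$W_{f\omega}\subseteq K\sigma_f(\omega)+[0,K/(8\nu^2)].\tag{6}$$

For fixed $f$ the windows are disjoint and lie in $(0,R)$. The departments are as follows.

- Row $f\in[4]$ contains the copies $v^f$, of lengths $U+2\theta_v$, and one *stopper* of length $U$ for each window $W_{f\omega}$.
- The windows of row $f$ leave $|\Omega|+1$ intervals of $[0,R]$ uncovered. For each of them, row $f$ contains a *blocker* of the same length. Its *target* is the midpoint of the interval.
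- There are *markers* of length $2$, each in a row of its own. The markers $o$ and $o'$ have targets $0$ and $R$. Each window has a marker with target $\xi_{f\omega}+\kappa U+U/2$.

We join $o$ and $o'$ by a rod of length $R$. Every other marker and every blocker, with target $z$, is joined to $o$ and $o'$ by rods of lengths $z$ and $R-z$. For $f\in\{2,3,4\}$, the stoppers of $W_{1\omega}$ and $W_{f\omega}$ are joined by a rod of length $\xi_{f\omega}-\xi_{1\omega}\ge K$.

There are $4|\Omega|+2$ markers and $19|\Omega|+9$ rods, so we use $23|\Omega|+15\le24|\Omega|$ rows. Each further row receives one department of length $2$ without connectivities.

**Theorem 9** *For $m\ge24\nu/\kappa$ one can construct, in time polynomial in $\nu$ and $m$, at most $4\nu+3m$ departments, an assignment of them to $m$ rows, and a penalty $F$ such that the OCP instance has a solution if and only if some layout with this assignment has $F\le0$.*

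*Proof* The first four rows contain $4\nu+8|\Omega|+4$ departments, and all other rows contain at most two. This gives the bound on their number. All lengths are even, so we may assume integer centers.

Let $F$ be the combination of the following four penalties.

- $F_1$ is the sum of the rod penalties.
- $F_2$ is the sum of $d(o,i)+d(i,o')-R$ over all copies $i$.
- $F_3$ is the sum of the distances between the stoppers and the markers of their windows, minus $8\Lambda$.
- $F_4:=C_K$.

We have $F_1\ge0$. If $F_1=0$, then after a translation and a reflection all markers and blockers are at their targets, and $F_2\ge0$. If also $F_2=0$, all copies have their centers in $[0,R]$ and hence lie in windows.

Assume now that $F_1=F_2=0$ and $F_3\le0$. Let $u_{f\omega}$ be the center of the stopper of $W_{f\omega}$ minus the center of its marker. Then $|u_{f\omega}|\le8\Lambda<U/2$, so every stopper lies in its own window. It leaves a space of length $2\Lambda-u_{f\omega}<U$ on its right, and of length $\kappa U+u_{f\omega}<(\kappa+1)U$ on its left.

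Thus every window contains at most $\kappa$ copies, all to the left of the stopper. By counting, it contains exactly $\kappa$. Let $V_{f\omega}$ be the set of their vertices. Then

$$u_{f\omega}\ge2\sum_{v\in V_{f\omega}}\theta_v.\tag{7}$$

The right-hand sides add up to $8\Lambda$. Hence $F_3=0$ and (7) always holds with equality. In particular, the assumption of Lemma 5 is satisfied.

The rods between the stoppers give $u_{f\omega}=u_{1\omega}$, because $K>16\Lambda$ determines their orientation. By (5) and (7), $V_{f\omega}$ does not depend on $f$. So these sets form a distribution. By (6) and Lemma 6, it is proper if $F_4\le0$.

Conversely, given a proper distribution, we fill each window from the left with its copies, followed directly by its stopper. We put the markers and blockers at their targets and place the rods accordingly. This layout has $F_1=F_2=F_3=0$ and $F_4\le0$. □

## 5 A reduction for equal lengths and inter-row distances

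With inter-row distances, the two colorings can be read from the two coordinates, and unequal lengths are not needed. We use the clique equation [4]: if departments of lengths $n_1,\dots,n_c$ fill a single row without spaces, their center distances $D_{ab}$ satisfy

$$\sum_{a<b}n_an_bD_{ab}=\tfrac16\Big(\big(\textstyle\sum_an_a\big)^3-\sum_an_a^3\Big).\tag{8}$$

**Theorem 10** *Let $k,k',m,q$ be positive integers with $t=kk'$, $m\ge2gk'+2$, $q\ge2gk+2$ and $q\ne m$. Consider $n=mq$ departments of length $\ell=mn^2$ in $m$ rows, with inter-row distances. In time polynomial in $n$ one can construct a penalty $F$ such that the following are equivalent: the OCP instance has a solution; some space-free layout has $F\le0$; some layout has $F\le0$.*

*Proof* By Lemma 1 we may assume that $x_i:=p_i/\ell$ is an integer. Put $y_i:=r_i-1$. We define functions $F_0,\dots,F_4$ and analyze each on the layouts where the previous ones vanish.

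*The rectangle.* Let $F_0$ be the sum of all distances, minus its value for a rectangle of $q$ consecutive full columns. Let the non-empty columns of a layout have sizes $n_1,\dots,n_c\le m$, from left to right. In (8) we have $D_{ab}\le m(b-a)$, and so

$$m\sum_{i<j}|x_i-x_j|\ge\tfrac16\Big(n^3-\sum_an_a^3\Big)\ge\tfrac16(n^3-nm^2).$$

Equality holds throughout exactly for the rectangle. The sum of all vertical distances is less than $\ell$. Hence $F_0\ge0$, with equality exactly for the rectangle. From now on the departments occupy the sites $0\le x<q$, $0\le y<m$.

The remaining functions may have negative integer coefficients. We turn them into penalties by adding multiples of $F_0$.

*Anchors.* Let $D:=m+q-2$, and let $\Delta:=\ell(q-1)+m-1$ be the diameter of the rectangle. We reserve departments $z_0,\dots,z_D$ and $z^*$, and put

$$F_1:=\Big(\sum_{j=1}^Dd(z_{j-1},z_j)-d(z_0,z_D)\Big)+\big(\Delta-d(z_0,z_D)\big)+\big(\Delta-d(z_{m-1},z^*)\big).$$

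All three terms are non-negative. If they vanish, then $z_0,\dots,z_D$ is a monotone lattice path between opposite corners, and $z_{m-1}$ is the corner opposite to $z^*$. Since $q\ne m$, the first $m-1$ steps are vertical. So, up to reflections, the $z_j$ fill column $0$ and row $0$ in a known order, and $z^*$ is at $(q-1,m-1)$.

For $1\le c\le q-2$, the anchors $z^-,z,z^+$ at $(c-1,0),(c,0),(c+1,0)$ satisfy

$$d(i,z^-)-2d(i,z)+d(i,z^+)=\begin{cases}2\ell,&x_i=c,\\0,&\text{otherwise.}\end{cases}\tag{9}$$

The anchors in column $0$ detect $y_i=c$ for $1\le c\le m-2$ in the same way, with $2$ in place of $2\ell$.

*Strips and bands.* Divide the columns $1,\dots,2gk$ into $g$ *strips* of $2k$ consecutive columns. Let $X_0$ be the union of their first halves and $X_1$ the union of their second halves. Divide the rows $1,\dots,2gk'$ into $g$ *bands* in the same way, which gives $Y_0$ and $Y_1$.

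For each vertex $v$ we reserve three departments $v^0,v^1,v^2$; all other departments are dummies. We require that $v^0$ lies in $X_0\times Y_0$, $v^1$ in $X_1\times Y_0$, and $v^2$ in $X_0\times Y_1$. These are $6\nu$ conditions on single coordinates. Let $F_2$ be $2\ell$ times the number of violated conditions. By (9), $F_2$ is an affine function of the distances with integer coefficients. If $F_2=0$, the three regions are filled, since each has $\nu$ sites.

Next let

$$F_3:=\sum_v\big(d(v^0,v^1)-\ell k\big)+\sum_v\big(d(v^0,v^2)-k'\big).$$

We have $\sum_v(x_{v^1}-x_{v^0})=k\nu$. So the first sum is non-negative, and it vanishes only if each $v^1$ lies in the row of $v^0$ and to its right. The strip index of $v^1$ is then at least that of $v^0$. These indices have equal sums over all $v$, so they are equal. Likewise the second sum is non-negative, and it vanishes only if each $v^2$ lies in the column and the band of $v^0$.

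*Colorings.* Let $\chi(v)$ and $\psi(v)$ be the strip and the band of $v^0$. Every cell occurs $kk'=t$ times. Put

$$F_4:=\sum_{f=1}^2\ \sum_{uv\in E(G_f)}\big(d(u^0,v^f)+d(u^f,v^0)-d(u^0,v^0)-d(u^f,v^f)\big).$$

For $f=1$ the vertical distances cancel. By (1), the term of $uv$ is positive if $\chi(u)=\chi(v)$ and zero otherwise. The case $f=2$ is symmetric. So $F_4\le0$ if and only if both colorings are proper.

Let $F$ be the combination of $F_0,\dots,F_4$. By Lemma 5, a layout with $F\le0$ yields a solution.

Conversely, given a solution, we place the anchors as described. We put the $t$ departments $v^0$ with cell $(a,b)$ on the sites of $X_0\times Y_0$ in strip $a$ and band $b$. We put $v^1$ and $v^2$ at the site of $v^0$ shifted by $(k,0)$ and $(0,k')$, respectively, and fill the rest of the rectangle with dummies. This layout has $F\le0$ and is space-free after a translation. □

## 6 Classification of the sixteen variants

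We now combine the reductions with Lemma 4. All algorithms considered are deterministic and exact.

**Theorem 11** *Every uncoupled variant can be solved in time $O^*(3^n)$. Every coupled variant can be solved in time $O^*(m^{O(n)})$ for $m\ge2$.*

*If ETH holds, there are constants $\delta>0$, $m_0$ and $c$ such that the following is true for every coupled variant, and in particular for the MRFLP, the SF-MRFLP and the FR-MRFLP.*

*(a) For no fixed $m\ge m_0$ can the instances with $m$ rows be solved in time $O^*(m^{\delta n})$.*

*(b) The instances with $m\le n$ and with all lengths and connectivities at most $n^c$ cannot be solved in time $O^*(n^{\delta n})$.*

*Proof* The upper bounds are Lemmas 2 and 3. For the lower bounds, Theorem 8 covers $\{\mathrm{L,A}\}$ and $\{\mathrm{L,S,A}\}$. Theorem 9 covers $\{\mathrm{L,S}\}$, and also $\{\mathrm{L,S,I}\}$, whose objective differs by a known constant. Theorem 10 covers the four variants containing $\{\mathrm{A,I}\}$. These are all the coupled variants.

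Let $\varepsilon$ be as in (3), and consider a sparse formula of sufficiently large size $N$.

(a) Let $s$ be the largest integer with $24g^2\le m$ for $g=64^s$. We choose $m_0$ so that $s\ge\max\{17,104/\varepsilon\}$. Then $\log_2m<12s+17\le13s$. Put

$$k':=\Big\lfloor\frac{m-2}{2g}\Big\rfloor,\qquad k:=\Big\lceil\frac{13N}{sg^2k'}\Big\rceil,\qquad t:=kk'.$$

For large $N$, Lemma 4 applies and $\nu\le14N/s$.

In Theorems 8 and 9 we take $\kappa=t$. Then $\nu/\kappa=g^2$, and $n\le4\nu+7m\le9\nu$. In Theorem 10 we take $q=2gk+2>m$, and then $n=mq\le3gk'\cdot3gk=9\nu$. So $n\le126N/s$ in all cases.

An algorithm with running time $O^*(m^{\delta n})$ would therefore decide the formula in time

$$O^*\big(2^{52N/s}\cdot2^{13\cdot126\,\delta N}\big).$$

For $\delta\le\varepsilon/3276$ this contradicts (3).

(b) Put $s:=\lfloor\frac1{36}\log_2N\rfloor$ and $g:=64^s$, so that $N\ge g^6$. Let

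$$k=k':=\Big\lceil\sqrt{13N/(sg^2)}\,\Big\rceil,\qquad t:=k^2.$$

Again Lemma 4 applies, and $\nu\le14N/s$ for large $N$. In Theorems 8 and 9 we take $\kappa=1$ and $m=24\nu$. In Theorem 10 we take $m=2gk+2$ and $q=m+1$. In all cases $m\le n$ and $\nu\le n\le172\nu$, so $n\log_2n=O(N)$.

For $\kappa=1$ the keys are at most $2\nu^2$. The constructions use only sums of polynomially many terms and a bounded number of nested products and combinations. Hence all lengths and connectivities are bounded by a fixed power of $n$.

Lemma 4 produces $2^{o(N)}$ instances. So a running time $O^*(n^{\delta n})$ would decide the formula in time $2^{O(\delta N)+o(N)}$. This contradicts (3) if $\delta$ is small enough. □

**Remark 12** In part (a), the instances from Sect. 4 have lengths with $O(n)$ bits. For the FR-MRFLP it is easy to see why large lengths are needed. The proof of Lemma 3 only requires patterns with half-integral positions in a range of length $L:=\sum_i\ell_i$, and there are $(nL)^{O(m)}$ of these. So for fixed $m$ and polynomially bounded lengths, the FR-MRFLP is solvable in time $O^*(2^n)$. By part (b), under ETH this does not extend to growing $m$.

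## 7 Conclusion and future work

Assuming ETH, we determined which of sixteen row layout problems have exact algorithms with running time $O^*(C^n)$ for a constant $C$ that does not depend on the number of rows. Three pairs of features rule this out: unequal lengths with a free row assignment, unequal lengths with spaces, and a free row assignment with inter-row distances. In each case the running time is $m^{\Theta(n)}$ for all sufficiently large fixed $m$.

Our bounds concern the worst case. We have not optimized the constants, and $m_0$ is far larger than the number of rows in a factory. The results therefore do not limit further computational progress for two to five rows. It would be interesting to know whether the double-row problem with arbitrary integer lengths can be solved in time $O^*(2^n)$, and what the correct constant in the exponent is for large $m$.

The reductions also use dense connectivity matrices. It remains open whether the same lower bounds hold if every department is connected to only a bounded number of others.
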